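\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\Time}{\mathsf T}
\newcommand{\gap}{\mathsf{KKTGap}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\tO}{\widetilde O}

\title{Follow the Regularized Leader Can Take\\ Ackermannian Time on Analytic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anagnostides, Panageas, Patris, and Sandholm recently proved that continuous-time follow the regularized leader (FTRL) with Euclidean regularization converges to a Karush-Kuhn-Tucker (KKT) point for every analytic objective on a compact polytope, although it can fail for smooth objectives. We show how far this guarantee can be made quantitative. Consider objectives bounded by $1$ on a fixed complex polydisc around the polytope, start FTRL with zero cumulative gradient, and let $A_k$ be the $k$th level of the Ackermann hierarchy. For every $n\ge7$ and all small enough $\epsilon$, we construct such an objective on a fixed $n$-dimensional box for which the KKT gap stays at least $\epsilon$ until time $A_{n-5}(\lceil1/\epsilon\rceil)$. Thus no primitive recursive function of $n$ and $1/\epsilon$ bounds the convergence time, whereas projected gradient flow needs time $O(n/\epsilon^2)$ on the same instances. We also prove that the lower bound is tight up to a constant number of levels: on every compact polytope in $\R^n$, the gap drops below $\epsilon$ by time $A_{n+2}(O(1/\epsilon))$.
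\end{abstract}

\section{Introduction}

\emph{Follow the regularized leader} (FTRL) is one of the basic algorithms of online learning. It responds to the sum of all past gradients, and this memory makes it behave very differently from gradient ascent when it is used for constrained nonconvex optimization. Anagnostides, Panageas, Patris, and Sandholm showed that FTRL can need exponentially many iterations in potential games~\cite{APPSa}. They then exhibited a $C^\infty$ objective on a box for which the Karush-Kuhn-Tucker (KKT) gap of continuous-time Euclidean FTRL is bounded away from zero forever~\cite{APPSb}.

The latter paper also identifies a remedy: if the objective is \emph{analytic} and the domain is a polytope, the same dynamics converge to a KKT point. The proof uses the \L{}ojasiewicz inequality, whose constants depend on the objective, so it gives no worst-case bound on the time. This leaves a natural question.
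\begin{quote}
\centering\emph{How long can FTRL take to find an approximate KKT point\\ of a normalized analytic objective?}
\end{quote}
One might expect an exponential or doubly exponential answer, since such an objective is within $\delta$ of a polynomial of degree $O(\log(1/\delta))$. We show that the answer is Ackermannian. Up to an additive constant, every dimension contributes one level of the hierarchy.

\subsection{Our results}

Unless stated otherwise, FTRL means the continuous-time dynamics with Euclidean regularization and zero initialization. Let $\cH_R$ be the class of functions that are holomorphic on the polydisc $\{z\in\Cx^n:\|z\|_\infty<R\}$, real at real points, and bounded by $1$ in modulus. The Ackermann hierarchy is defined on positive integers by
\[
A_0(m)=m+1,\qquad A_{k+1}(m)=A_k^{\circ m}(m),
\]
where the superscript denotes iteration. Thus $A_2(m)=m2^m$, and $A_3(m)$ is at least a tower of $m$ twos. Our main result is the following.

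\begin{theorem}\label{thm:lower}
Fix $n\ge7$ and $R>2$, and let $\cX_n=[-2,2]^{n-2}\times[1,2]^2$. For every sufficiently small $\epsilon>0$, there is an entire function $\Phi\in\cH_R$ such that FTRL on $\cX_n$ has KKT gap at least $\epsilon$ at every time $t\le A_{n-5}(\lceil1/\epsilon\rceil)$.
\end{theorem}

The objective depends on $\epsilon$, but the domain, the polydisc, and the bound on $\Phi$ do not. Every primitive recursive function is eventually dominated by some $A_k$ of its largest argument (see~\cite{Schmitz}), so no such function of $n$ and $\lceil1/\epsilon\rceil$ bounds the convergence time. The sharper Theorem~\ref{thm:precise} gives a tower of height $\Omega(\log(1/\epsilon))$ already in dimension $7$. The lower bound also holds in discrete time with any constant step size at most $1$ (Remark~\ref{rem:variants}).

\paragraph{Proof overview.}
We use the mechanism of~\cite{APPSb}. If a gradient flow keeps oscillating, and each oscillation takes time comparable to the time already elapsed, then auxiliary coordinates convert the oscillation into a persistent KKT gap. For an analytic function the oscillation must stop. Our task is to postpone this for as long as possible.

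The $j$th oscillation may take time $e^{\Theta(j)}$, so it can be driven by a term of size $e^{-\Theta(j)}$. A term this small can have frequency $\Theta(j)$ and still be bounded on the polydisc. It must not disturb the much slower motion that comes later, and its frequency lets it vanish only on $O(j)$ coordinate hyperplanes. We therefore need a path whose entire future after step $j$ is covered by $O(j)$ such hyperplanes. Nested loops have this property, even when each loop runs for a number of rounds proportional to the step at which it begins. With $k$ nested loops there are at least $A_k(m)$ steps when counting starts from $m$. We turn the path into an exact construction by placing one product of sinc functions at each corner.

\paragraph{A matching upper bound.}
Our second result shows that no construction can do much better.

\begin{theorem}\label{thm:upper}
Let $\cX\subset\R^n$ be a nonempty compact polytope and $R>\max_{x\in\cX}\|x\|_\infty$. There is a constant $C=C(\cX,R)$ such that, for every $\Phi\in\cH_R$ and $\epsilon\in(0,1]$, FTRL has KKT gap below $\epsilon$ at some time $t\le A_{n+2}(\lceil C/\epsilon\rceil)$.
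\end{theorem}

The proof does not use the \L{}ojasiewicz inequality. It bounds the gap by the length of an auxiliary analytic curve, and then finds a precision at which the nondegenerate part of that curve is short.

\subsection{Further related work}

\paragraph{Lower bounds for learning dynamics.}
The closest quantitative results are those of~\cite{APPSa}. There, FTRL with any permutation-invariant regularizer needs $2^{\Omega(m\log m)}$ iterations in $m\times m$ potential games for $\epsilon=1/\mathrm{poly}(m)$. Fictitious play needs doubly exponential time in multi-player games, by an argument using long induced paths in the hypercube. The same paper shows that lazy alternating dynamics need only $\exp(O(1/\epsilon^2))$ iterations. Those lower bounds use multilinear objectives in growing dimension. Ours concerns the larger class $\cH_R$ and does not apply to finite games, but it holds in fixed dimension and is not elementary. Chains of saddle points with geometrically growing escape times were used by Du et al.~\cite{Du} to slow down gradient descent.

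\paragraph{Ackermannian chains and analytic zero sets.}
Chains of polynomial ideals with controlled degree growth can have Ackermannian length~\cite{Moreno}; see~\cite{NY} for related bounds in dynamics. Our nested loops are a geometric form of this phenomenon. Summing small interpolating terms along parallel hyperplanes goes back at least to the counterexample of Cornalba and Shiffman~\cite{CS} to the transcendental B\'ezout problem. Coarse B\'ezout theorems~\cite{BPPSS} control analytic zero sets at precision $e^{-\sigma}$ by a power of $\sigma$. Our upper bound needs a bound \emph{sublinear} in $\sigma$, though only for one $\sigma$ in a controlled range. Statements of this form are known as rates of metastability~\cite{Tao}.

\paragraph{Length of gradient trajectories.}
Comparing a trajectory with a \emph{talweg}, the curve along which the gradient is smallest on each level set, is an idea of Kurdyka~\cite{Kurdyka}. D'Acunto and Kurdyka~\cite{DK} made it effective for polynomials. We combine it with local finite projections, in the spirit of the Weierstrass polydiscs of Binyamini and Novikov~\cite{BN}, and with an approximate form of Canny's generalized characteristic polynomial~\cite{Canny}.

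\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The functions $A_k(m)$ are nondecreasing in both $k$ and $m$.

\subsection{Constrained optimization and FTRL}

We maximize $\Phi$ over a compact polytope $\cX$ and measure stationarity by
\[
\gap(x)=\max_{x'\in\cX}\langle x'-x,\nabla\Phi(x)\rangle .
\]
With $\Pi_\cX$ the Euclidean projection, FTRL is the unique solution of
\begin{equation}\label{eq:ftrl}
\dot y=\nabla\Phi(x),\qquad x=\Pi_\cX(y),\qquad y(0)=0.
\end{equation}
Let $F(x)$ be the smallest face of $\cX$ containing $x$, and let $\nabla_F\Phi$ be the gradient of the restriction of $\Phi$ to the affine hull of $F$. We use the following fact.

\begin{lemma}[{\cite[Lemma B.2 and its proof]{APPSb}}]\label{lem:speed}
If $\Phi$ is analytic near $\cX$, then $x(t)$ is Lipschitz and, for almost every $t$, we have $\frac d{dt}\Phi(x)=\|\dot x\|^2$ and $\|\dot x\|\ge\|\nabla_{F(x)}\Phi(x)\|$.
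\end{lemma}

\subsection{Worst-case convergence time}

For $R>\max_{x\in\cX}\|x\|_\infty$, the quantity we study is
\[
\Time_R(\cX,\epsilon)=\sup_{\Phi\in\cH_R}\ \inf\{t\ge0:\gap(x(t))<\epsilon\}.
\]
By Cauchy's estimates, derivatives of any fixed order are bounded near $\cX$, uniformly over $\cH_R$. For comparison, projected gradient flow satisfies $\int_0^\infty\|\dot x\|^2dt\le2$ and $\gap(x)\le\operatorname{diam}(\cX)\|\dot x\|$ almost everywhere. Its worst-case time is therefore at most $2\operatorname{diam}(\cX)^2/\epsilon^2$.

\section{Gradient flow with Ackermannian oscillation}\label{sec:flow}

In this section we build an entire function on $\R^{k+2}$ whose unconstrained gradient flow oscillates many times in the last coordinate, which we call $w$. We fix $k\ge1$ and $R>2$. Constants may depend on $k$ and $R$, but not on the starting index $m_0$ below. The three lemmas are proved in Appendix~\ref{app:lower}.

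\subsection{A long path covered by few hyperplanes}

The first lemma attaches to each corner $p_j$ of a path a grid with $O(j)$ hyperplanes through the unit cube. The grid hyperplanes that avoid $p_j$ cover every segment not incident to $p_j$.

\begin{lemma}[The path]\label{lem:path}
For every integer $m_0\ge2$, there are points $p_{j_0},\dots,p_J\in[0,1]^{k+2}$, with $j_0=4m_0$ and $J\ge A_k(m_0)$, and scales $N_{j,l}\in[1,kj]$ for $1\le l\le k+2$, such that the segments $E_j=[p_j,p_{j+1}]$ satisfy the following.
\begin{enumerate}
\item[(i)] $E_j$ is parallel to a coordinate axis $b_j$, consecutive axes differ, and $E_j$ has length $1/N_{j,b_j}=1/N_{j+1,b_j}$.
\item[(ii)] If $j\notin\{i,i+1\}$, then for some $l$ the function $N_{j,l}(x_l-p_{j,l})$ is a constant nonzero integer on $E_i$.
\item[(iii)] Along $E_j$, the coordinate $w$ moves from $0$ to $1$ if $j\equiv0\pmod4$, and from $1$ to $0$ if $j\equiv2\pmod 4$. Moreover, $J\equiv3\pmod4$.
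\end{enumerate}
\end{lemma}

We translate the path so that $p_{j_0}=0$. This leaves $w$ unchanged and keeps the path in $[-1,1]^{k+2}$.

\subsection{The potential}

Let $\alpha=2\pi^2/3$, and define the entire functions
\[
S(s)=\Big(\frac{\sin\pi s}{\pi s}\Big)^4,\qquad
g(s)=S(s)\big(1+(\alpha+1)s^2\big),\qquad
f(s)=S(s)(1+\alpha s^2)(1-s^3).
\]
All three vanish to order at least four at the nonzero integers. Since $S(s)=1-\alpha s^2+O(s^4)$,
\begin{equation}\label{eq:taylor}
g(s)=1+s^2+O(s^4),\qquad f(s)=1-s^3+O(s^4).
\end{equation}
Also, $g$ is even and nonnegative on $\R$. For a small constant $\rho>0$, set
\[
\delta_j=\rho^j,\qquad f_j(s)=f(s)-\delta_j^{10}\,sS(s).
\]
The local coordinates at $p_j$ are $\zeta_{j,l}(x)=\pm N_{j,l}(x_l-p_{j,l})$, with signs chosen so that $\zeta_{j,b_j}(p_{j+1})=1$. At the last corner, take any $b_J\ne b_{J-1}$ and any signs. Our potential is
\begin{equation}\label{eq:Psi}
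\Psi=\sum_{j=j_0}^J\Psi_j,\qquad
\Psi_j=-\delta_j\,f_j(\zeta_{j,b_j})\prod_{l\ne b_j}g(\zeta_{j,l}).
\end{equation}
Near $p_j$, the factors $g$ pull the flow toward the outgoing segment. The factor $f_j$ creates a bottleneck on that segment, and its small linear term sets the time needed to pass.

On the polydisc of radius $R$ we have $|\zeta_{j,l}|\le kj(R+1)$. Since $f_j$ and $g$ have exponential type, $|\Psi_j|\le\rho^je^{Cj}$ there, with $C$ independent of $\rho$. We fix $\rho$ small enough that
\begin{equation}\label{eq:norm}
\sum_j\ \sup_{\|z\|_\infty<R}|\Psi_j(z)|\le\tfrac12
\end{equation}
for every $m_0$, and that the next lemma applies. Up to scaling and the small linear term, the function $h$ in that lemma is the slope of $\Psi$ along every segment.

\begin{lemma}[The slope]\label{lem:slope}
For all small enough $\rho>0$, the function $h(s)=-f'(s)-\rho g'(s-1)$ satisfies $h(s)\asymp s^2(1-s)$ on $[0,1]$ and $h(s)=O(s^2)$ on $[-1,1]$.
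\end{lemma}

\subsection{Dwell times}

\begin{lemma}[Following the path]\label{lem:dwell}
Let $m_0$ be large enough, and let $\dot x=\nabla\Psi(x)$ with $x(0)=0$. There are times $0=t_{j_0}<\dots<t_J$ such that, for $j_0\le j<J$:
\begin{enumerate}
\item[(i)] $x(t)$ is within $\ell_\infty$-distance $\delta_j^8$ of $E_j$ on $[t_j,t_{j+1}]$, and $t_{j+1}-t_j\le C\delta_j^{-6}$;
\item[(ii)] if $j$ is even, then $|w(t)-w(p_j)|\le1/4$ on a subinterval of $[t_j,t_{j+1}]$ of length at least $c\delta_j^{-6}$.
\end{enumerate}
\end{lemma}

\section{Main result: the lower bound for FTRL}

We now convert the oscillation into a KKT gap by adding coordinates that never leave the boundary, following~\cite[Section 4]{APPSb}. Two such coordinates suffice here.

\begin{theorem}\label{thm:precise}
For every $n\ge5$ and $R>2$, there is $c>0$ such that, for all small enough $\epsilon>0$, some entire $\Phi\in\cH_R$ keeps the KKT gap of FTRL on $\cX_n$ at least $\epsilon$ until time $A_{n-4}(\lfloor c\log(1/\epsilon)\rfloor)$. In particular, this is a lower bound on $\Time_R(\cX_n,\epsilon)$.
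\end{theorem}

\begin{proof}
Take $k=n-4$ and consider the flow of Lemma~\ref{lem:dwell}. Summing a geometric series gives $t_{j+1}\le C\delta_j^{-6}$. Suppose that $t\in[t_j,t_{j+1}]$ with $j\ge j_0+4$. The indices $j-4,\dots,j-1$ include one that is $0$ and one that is $2$ modulo $4$. Hence, during $[0,t]$, the flow spends time at least $c\delta_{j-4}^{-6}\ge c_1t$ in each of the regions $\{w\le1/4\}$ and $\{w\ge3/4\}$. The constant $c_1>0$ does not depend on $m_0$.

Choose $K>0$ with $c_1e^{K/4}\ge2$, and set
\[
Q_0(w)=2-e^{K(w-1/2)},\qquad Q_1(w)=Q_0(1-w).
\]
Then $1\le\max\{Q_0,Q_1\}\le2$ on $\R$. For $i\in\{0,1\}$,
\begin{equation}\label{eq:cum}
\int_0^tQ_i(w(\tau))\,d\tau\le
\begin{cases}
2t\le C\rho^{-24m_0}&\text{if }t\le t_{j_0+4},\\
2t-c_1e^{K/4}t\le0&\text{if }t_{j_0+4}\le t\le t_J.
\end{cases}
\end{equation}
Take $m_0=\lfloor c\log(1/\epsilon)\rfloor$, with $c$ so small that both bounds are at most $1/\epsilon$ for small $\epsilon$. For $(x,\xi_0,\xi_1)\in\cX_n$, define
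\[
\Phi(x,\xi_0,\xi_1)=\Psi(x)+\epsilon(\xi_0-1)Q_0(w)+\epsilon(\xi_1-1)Q_1(w).
\]
This function is entire, and by~\eqref{eq:norm} it lies in $\cH_R$ when $\epsilon$ is small.

We check that $(x(t),1,1)$ solves~\eqref{eq:ftrl} on $[0,t_J]$. Along this curve $\nabla_x\Phi=\nabla\Psi$, so the cumulative gradient in $x$ is $x(t)$ itself. It lies in $[-2,2]^{n-2}$ and is fixed by the projection. By~\eqref{eq:cum}, the cumulative gradient in $\xi_i$ is at most $1$, so it projects to $1$. By uniqueness, this curve is the FTRL trajectory.

Moving one of the $\xi_i$ from $1$ to $2$ shows that the gap is at least $\epsilon\max\{Q_0,Q_1\}\ge\epsilon$ on $[0,t_J]$. Finally, $J-1$ is even, so $t_J\ge c\rho^{-6(J-1)}\ge J\ge A_k(m_0)$.
\end{proof}

For $k\ge3$ and small $\epsilon$, we have $A_k(m_0)\ge A_{k-1}^{\circ3}(m_0)\ge A_{k-1}(2^{2^{m_0}})\ge A_{k-1}(\lceil1/\epsilon\rceil)$. This proves Theorem~\ref{thm:lower}.

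\begin{remark}\label{rem:variants}
The proof gives two variants. First, initialize the $\xi$-coordinates of $y$ at $-M$ instead of $0$. Then we can keep $\epsilon$ equal to a constant depending on $n$ and $R$ and take $m_0=\lfloor c\log M\rfloor$. For large $M$, a \emph{constant} gap thus persists until time $A_{n-4}(\lfloor c\log M\rfloor)$.

Second, Theorem~\ref{thm:precise} holds for discrete-time FTRL, $y^{i+1}=y^i+\eta\nabla\Phi(\Pi_{\cX_n}(y^i))$ with $y^0=0$, for every constant $\eta\in(0,1]$ and with time $t=\eta i$. Indeed, Lemma~\ref{lem:dwell} holds for the Euler scheme, as explained at the end of its proof, and the integrals in~\eqref{eq:cum} become sums.
\end{remark}

\section{The upper bound for analytic objectives}\label{sec:upper}

Theorem~\ref{thm:upper} rests on three statements, proved in Appendix~\ref{app:upper}. We may assume that $\cX$ is not a point. In the two lemmas, $\Phi\in\cH_R$ and the constants depend only on $\cX$ and $R$. Write $L(T)=\int_0^T\|\dot x\|\,dt$. The first lemma says that a persistent gap forces this length to grow like $\log T$.

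\begin{lemma}\label{lem:gaplength}
For all $T\ge1$, we have $\int_1^T\gap(x(t))\,\frac{dt}t\le C(1+L(T))$.
\end{lemma}

Next, let $\Omega\subset\Cx^{n+1}$ be open and let $K\subset\Omega\cap\R^{n+1}$ be compact. Call $G:\Omega\to\Cx^n$ \emph{admissible} if it is holomorphic, real at real points, and $\|G\|\le1$. Define
\[
\Lambda_G(\sigma)=\len\{x\in K:\ G(x)=0,\ s_{\min}(DG(x))\ge e^{-\sigma}\}.
\]
Here $\len$ is one-dimensional Hausdorff measure, and $s_{\min}$ of a matrix with $k$ rows is its $k$th largest singular value.

\begin{lemma}\label{lem:talweg}
There are $\Omega$, $K$, and $T_0$, depending only on $\cX$ and $R$, such that for each $\Phi$ there is an admissible $G$ with $L(T)\le C(1+\Lambda_G(5n\log T))$ for all $T\ge T_0$.
\end{lemma}

The main step concerns analytic curves alone.

\begin{proposition}\label{prop:curve}
For every $\Omega$ and $K$ as above there is $M_0$ with the following property. For every admissible $G$ and integer $M\ge M_0$, some $\sigma\in[M,A_{n+2}(5M)]$ satisfies $\Lambda_G(\sigma)\le\sigma/M$.
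\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M=\lceil C_1/\epsilon\rceil$ for a large constant $C_1$. Take $G$ from Lemma~\ref{lem:talweg} and $\sigma$ from Proposition~\ref{prop:curve}, and set $T=e^{\sigma/(5n)}\ge T_0$. If the gap were at least $\epsilon$ throughout $[1,T]$, we would have
\[
\frac{\epsilon\sigma}{5n}\le C(1+\Lambda_G(\sigma))\le\frac{2C\sigma}M .
\]
This is false when $C_1>10nC$. Finally, $T\le2^\sigma\le A_{n+1}(A_{n+2}(5M))\le A_{n+2}(5M+1)$.
\end{proof}

\section{Conclusions}

For $n\ge7$, $R>2$, and small $\epsilon$, we have shown that
\[
A_{n-5}(\lceil1/\epsilon\rceil)\le\Time_R(\cX_n,\epsilon)\le A_{n+2}(\lceil C/\epsilon\rceil).
\]
So the convergence theorem of~\cite{APPSb} has a primitive recursive quantitative form on each fixed polytope, but none that covers all dimensions. We have not determined the exact level between $n-5$ and $n+2$. Our construction also uses coordinates that rest exactly on the boundary, so it leaves open the corresponding question for steep regularizers such as entropy.

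\appendix

\section{Omitted proofs for the lower bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
\emph{Blocks.} Let $N(m)$ be the least power of two that is at least $m$. A block of level $0$ is a single integer. A block $B$ of level $l\ge1$ starting at $m$ has \emph{mesh} $N_B=N(m)$ and is the union of $N_B+1$ consecutive blocks of level $l-1$, its children. Consider the block of level $k$ starting at $m_0$, and call its elements $m_0,\dots,m_1-1$ \emph{states}. Induction on the level gives $m_1\ge A_k(m_0)$. From now on, ``block'' means this block or one of its descendants.

Assign to each state a point $q_m\in[0,1]^k$ as follows. Inside a block $B$ of level $l$, the $l$th coordinate is constant on each child and runs through $0,1/N_B,\dots,1$ over the children. It does so in increasing and decreasing order alternately, as $B$ runs through all blocks of level $l$ from left to right.

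Let $B$ be the smallest block containing $m$ and $m+1$, and let $l$ be its level. Then $q_m$ and $q_{m+1}$ differ only in coordinate $l$, and by $1/N_B$: the lower coordinates agree because of the alternation. If $m$ lies in the $i$th child of $B$, where $1\le i\le N_B$, we call $(m,m+1)$ a \emph{link} of $B$ and give it the \emph{address}
\[
u_m=\frac{l-1+i/N_B}k\in(0,1].
\]
The mesh of any block containing $m$ divides $N(m)$. Therefore:
\begin{quote}
$(*)$ The links of the blocks containing a state $m$ have pairwise distinct addresses, all of which are multiples of $1/(kN(m))$.
\end{quote}

\emph{The path.} Use coordinates $(z,u,w)\in\R^k\times\R\times\R$. For $m_0\le m\le m_1-2$, set
\begin{align*}
p_{4m}&=(q_m,u_m,0),& p_{4m+1}&=(q_m,u_m,1),\\
p_{4m+2}&=(q_{m+1},u_m,1),& p_{4m+3}&=(q_{m+1},u_m,0).
\end{align*}
Then $J=4m_1-5\ge m_1$, and (iii) holds. There are three kinds of segments. A $z$-segment realizes a link and lies in $\{w=1\}$. A $u$-segment lies in $\{w=0\}$ and has positive length by $(*)$. The others are $w$-segments. Each corner, $u$-segment, and $w$-segment has $z=q_m$ for one state $m$, which we call its state.

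Consider a corner $p_j$ with state $m$, and let $B_1\subset\dots\subset B_k$ be the blocks of positive level containing $m$. We give $z_l$ the scale $N_{B_l}$ and $w$ the scale $1$. If $w(p_j)=1$, the scale of $u$ is $kN(m)$. If $w(p_j)=0$, it is the reciprocal of the length of the incident $u$-segment, or $1$ at the two ends of the path. All scales lie in $[1,kN(m)]$, and $N(m)\le2m\le j$. This gives (i).

\emph{Covering.} We verify (ii) at $p_j$. Every other state lies in a child of some $B_l$ that does not contain $m$. So does every block of positive level other than $B_1,\dots,B_k$. On such a child, $z_l$ is constant and differs from its value at $p_j$ by a nonzero multiple of $1/N_{B_l}$. This handles all segments except the $u$- and $w$-segments with state $m$ and the $z$-segments of the links of $B_1,\dots,B_k$.

If $w(p_j)=0$, the $z$-segments lie in $\{w=1\}$. The $u$-segment with state $m$, if any, is incident to $p_j$. The nonincident $w$-segment with state $m$ sits at its other end, where the scaled difference in $u$ is $\pm1$.

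If $w(p_j)=1$, the $u$-segment lies in $\{w=0\}$. On each remaining nonincident segment, $u$ equals the address of a link of $B_1,\dots,B_k$ other than the link incident to $p_j$. By $(*)$, the scaled difference in $u$ is a nonzero integer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
By~\eqref{eq:taylor} and the zeros at $\pm1$, the function $h$ vanishes to order at least two at $0$ and at least one at $1$. This gives the upper bounds.

The product formula for the sine shows that, on $[0,1)$,
\[
\frac{S'(s)}{S(s)}=-\sum_{m\ge1}\frac{8s}{m^2-s^2}\le-2\alpha s.
\]
So $S(s)(1+\alpha s^2)$ is nonincreasing on $[0,1]$, and $-f'(s)\ge3s^2S(s)\ge0$ there. By~\eqref{eq:taylor}, there is an absolute constant $\theta\in(0,1)$ with $-g'(s-1)\ge1-s$ on $[1-\theta,1]$. On this interval $h(s)\ge\rho(1-s)$. On $[0,1-\theta]$, we have $-f'(s)\ge cs^2$ and $|g'(s-1)|\le Cs^3$ with absolute constants. Hence $h(s)\ge cs^2/2$ there when $\rho$ is small.
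\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dwell}]
We maintain the invariant $\|x(t_j)-p_j\|_\infty\le\delta_j^9$, which holds for $j=j_0$. Fix $j$, and write
\[
\delta=\delta_j,\qquad b=b_j,\qquad N=N_{j,b},\qquad s=\zeta_{j,b}(x),\qquad e_l=x_l-p_{j,l}\quad(l\ne b).
\]
We write $\tO(\cdot)$ for a bound that holds up to a factor $Cj^C$. Since $j\ge4m_0$ is large, such factors are negligible compared with any fixed positive power of $1/\delta$. We work in the tube
\[
-\delta^8\le s\le1,\qquad \|e\|_\infty\le\delta^8 .
\]
The point $x(t_j)$ lies in its interior, with $|s|\le N\delta^9<\delta^8$.

\emph{The vector field in the tube.} By Lemma~\ref{lem:path}(ii), every $\Psi_i$ with $i\notin\{j,j+1\}$ vanishes to order four on the whole line containing $E_j$. By~\eqref{eq:norm} and Cauchy's estimates, the sum of these terms has bounded fourth derivatives. Its gradient in the tube is therefore $O(\delta^{24})$.

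The two remaining terms are
\[
\Psi_j+\Psi_{j+1}=-\delta f_j(s)P(e)-\rho\delta\,g(s-1)P^+(e),
\]
where $P$ and $P^+$ collect the factors with $l\ne b$. By~\eqref{eq:taylor}, both equal $1+\tO(\delta^{16})$, and
\[
\partial_lP=2N_{j,l}^2e_l+\tO(\delta^{24}),\qquad
\partial_lP^+=\begin{cases}2N_{j+1,l}^2e_l+\tO(\delta^{24})&\text{if }l\ne b_{j+1},\\ \tO(\delta^{10})&\text{if }l=b_{j+1}.\end{cases}
\]
Consequently, in the tube,
\begin{align}
\dot s&=N^2\delta\big[h(s)+\delta^{10}(sS(s))'+\tO(\delta^{16})\big],\label{eq:s}\\
\dot e_l&=-\kappa_l(s)\,e_l+\tO(\delta^{11}),\label{eq:e}
\end{align}
where $\kappa_l(s)=2\delta N_{j,l}^2f(s)+2\rho\delta N_{j+1,l}^2g(s-1)\mathbf 1[l\ne b_{j+1}]$. We have $\kappa_l\ge0$ throughout the tube, and $\kappa_l\ge c\delta$ when $s\le1/2$.

The derivative $(sS(s))'$ is $1+O(s^2)$ near $0$ and $O(1-s)$ near $1$. So~\eqref{eq:s} and Lemma~\ref{lem:slope} give
\begin{equation}\label{eq:phases}
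\dot s\asymp\begin{cases}N^2\delta\,(s^2+\delta^{10})&\text{if }-\delta^8\le s\le1/2,\\ N^2\delta\,(1-s)&\text{if }1/2\le s\le1-\delta^{10}.\end{cases}
\end{equation}

\emph{Until $s=1/2$.} As long as the flow is in this part of the tube, $s$ increases, and~\eqref{eq:e} gives
\[
|e_l(t)|\le\delta^9\exp(-c\delta(t-t_j))+\tO(\delta^{10})<\delta^8 .
\]
Thus the flow reaches $s=1/2$ without leaving the tube. By~\eqref{eq:phases}, this takes time at most
\[
CN^{-2}\delta^{-1}\int_\R\frac{ds}{s^2+\delta^{10}}\le CN^{-2}\delta^{-6}.
\]
Crossing the interval $\delta^8\le s\le\delta^5$ alone takes time at least $cN^{-2}\delta^{-6}$. For even $j$ we have $N=1$ and $|w-w(p_j)|=|s|$, which proves (ii). For every $j$, this lower bound on the time shows that $\|e\|_\infty=\tO(\delta^{10})$ when $s=1/2$.

\emph{Until $s=1-\delta^{10}$.} By~\eqref{eq:phases}, the flow can spend time at most $O(\delta^{-1}\log(1/\delta))=\tO(\delta^{-1})$ in this part of the tube. Since $\kappa_l\ge0$, equation~\eqref{eq:e} keeps $\|e\|_\infty=\tO(\delta^{10})$ during that time. So the flow stays in the tube and reaches $s=1-\delta^{10}$, at a time that we call $t_{j+1}$. This proves (i). Moreover, $\|x(t_{j+1})-p_{j+1}\|_\infty=\tO(\delta^{10})\le\rho^9\delta^9$, which restores the invariant.

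Finally, consider the Euler scheme with step $\eta\in(0,1]$. By~\eqref{eq:phases}, one step changes $s^2+\delta^{10}$ in the first phase, and $1-s$ in the second, by a factor $1+\tO(\delta)$. Also $0\le\eta\kappa_l\le1$. The same estimates therefore hold if each phase ends at the first iterate that reaches or passes its threshold.
\end{proof}

\section{Omitted proofs for the upper bound}\label{app:upper}

\subsection{From the KKT gap to an analytic curve}

\begin{proof}[Proof of Lemma~\ref{lem:gaplength}]
Let $v(t)=\nabla\Phi(x(t))$, so that $\|\dot v\|\le C\|\dot x\|$ almost everywhere. The vector $(y-x)/t$ lies in the normal cone of $\cX$ at $x$. Hence
\[
\gap(x(t))\le\operatorname{diam}(\cX)\Big\|v-\frac{y-x}t\Big\|\le\frac Ct\big(1+\|tv(t)-y(t)\|\big).
\]
Integration by parts gives $tv(t)-y(t)=\int_0^t\tau\dot v(\tau)\,d\tau$. The lemma follows from
\[
\int_1^T\frac1{t^2}\int_0^t\tau\|\dot v(\tau)\|\,d\tau\,dt\le\int_0^T\|\dot v(\tau)\|\,d\tau\le CL(T).\qedhere
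\]
\end{proof}

We use the following case of Yomdin's quantitative Sard theorem~\cite{Yomdin}. If $f$ is $C^{2d}$ on a closed ball in $\R^d$ and $0<\gamma\le1$, then $f(\{\|\nabla f\|\le\gamma\})$ has Lebesgue measure at most $C\sqrt\gamma$. The constant depends only on the ball and on a bound for the $C^{2d}$ norm of $f$.

\begin{proof}[Proof of Lemma~\ref{lem:talweg}]
\emph{The curves.} Let $F$ be a face of dimension $d\ge1$, possibly $\cX$ itself. Identify its affine hull isometrically with $\R^d$, and let $f$ be the restriction of $\Phi$. Choose a constant $\nu_0$ that bounds $\|\nabla^2f\|+\|\nabla f\|$ on $F$ uniformly over $\cH_R$, and put $K_F=F\times[-\nu_0,\nu_0]$. Where $\nabla f\ne0$, define
\[
\Theta_F(\xi,\nu)=\frac{\nu\nabla f(\xi)-\nabla^2f(\xi)\nabla f(\xi)}{\|\nabla f(\xi)\|^2}\in\R^d,
\]
and let $J_F$ be the product of the $d$ singular values of $D\Theta_F$.

Draw $a$ uniformly from the unit ball of $\R^n$. Its projection $a_F\in\R^d$ onto the directions of $F$ has bounded density. Let $\Gamma_F=K_F\cap\Theta_F^{-1}(a_F)$. By the coarea formula, the expected length of $\Gamma_F\cap\{J_F\le1\}$ is at most $C\operatorname{vol}(K_F)$. Using also Sard's theorem, we fix $a$ so that every $a_F$ is a regular value of $\Theta_F$ and
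\begin{equation}\label{eq:degenerate}
\sum_F\len(\Gamma_F\cap\{J_F\le1\})\le C.
\end{equation}
In particular, each $\Gamma_F$ is contained in a smooth curve.

\emph{Comparison with the trajectory.} For $v\in\Phi(\cX)$, let
\[
\mu(v)=\min\big\{e^{\langle a,x\rangle}\|\nabla_{F(x)}\Phi(x)\|:\ x\in\cX,\ \Phi(x)=v\big\}.
\]
Passing to a subface cannot increase the norm of the restricted gradient. So the function being minimized is lower semicontinuous, the minimum is attained, and $\mu$ is lower semicontinuous.

Suppose that $\mu(v)>0$. Then a minimizer $\xi$ lies in the relative interior of a face $F$ of positive dimension, and $\|\nabla f(\xi)\|\asymp\mu(v)$. The Lagrange condition for $\log\|\nabla f\|+\langle a_F,\cdot\rangle$ on $\{f=v\}$ says that, for some $\nu$,
\begin{equation}\label{eq:G}
G_F(\xi,\nu):=\nabla^2f\,\nabla f+(\nabla f^{\top}\nabla f)\,a_F-\nu\nabla f=0 .
\end{equation}
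This equation forces $|\nu|\le\nu_0$, so $(\xi,\nu)\in\Gamma_F$. The derivative of $f$ with respect to arc length on $\Gamma_F$ is at most $\|\nabla f\|$ in absolute value. The area formula thus gives, for $\gamma>0$,
\begin{equation}\label{eq:area}
\int_{\{\mu\ge\gamma\}}\frac{dv}{\mu(v)}\le C\sum_F\len\big(\Gamma_F\cap\{\|\nabla f\|\ge c\gamma\}\big).
\end{equation}

Take $\gamma=T^{-2}$ and $v(t)=\Phi(x(t))$. Lemma~\ref{lem:speed} gives $\dot v=\|\dot x\|^2$ and $\|\dot x\|\ge c\mu(v)$ almost everywhere. At times with $\mu(v)\ge\gamma$, we get $\|\dot x\|\le C\dot v/\mu(v)$. These times contribute to $L(T)$ at most a constant times~\eqref{eq:area}. By Yomdin's theorem, applied on finitely many balls covering each face, the set $\{\mu<\gamma\}$ has measure at most $C\sqrt\gamma=C/T$. So $\int\|\dot x\|^2dt\le C/T$ over the other times, and by Cauchy--Schwarz they contribute at most $C$. With~\eqref{eq:degenerate}, we obtain
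\[
L(T)\le C+C\sum_F\len\big(\Gamma_F\cap\{\|\nabla f\|\ge cT^{-2},\ J_F>1\}\big).
\]

\emph{A single admissible map.} On $\Gamma_F$ we have $DG_F=-\|\nabla f\|^2D\Theta_F$. On the sets in the last display, the singular values of $DG_F$ therefore have product at least $cT^{-4d}$. Each is at most $C$, so $s_{\min}(DG_F)\ge cT^{-4n}$.

The map $G_F$ is holomorphic and bounded on a fixed complex neighborhood of $K_F$. Add $n-d$ variables, and append these variables as further components, to get a map from a neighborhood of $K_F\times\{0\}$ in $\Cx^{n+1}$ to $\Cx^n$. Translate these finitely many bounded neighborhoods by real vectors so that they are disjoint. Let $\Omega$ be their union, and $K$ the union of the translated compact sets. Dividing by a constant gives an admissible $G$ that does not depend on $T$. For large $T$, it satisfies $s_{\min}(DG)\ge T^{-5n}$ on the sets above.
\end{proof}

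\subsection{Multivalued holomorphic maps}

From now on, constants depend only on $\Omega$ and $K$. Let $K_r$ be the closed $r$-neighborhood of $K$ in $\Cx^{n+1}$. Fix $r>0$ with $K_{4r}\subset\Omega$, and let $U$ be the interior of $K_{2r}$. The first and second derivatives of admissible maps are uniformly bounded on $K_{3r}$. We first recall a classical estimate.

\begin{lemma}\label{lem:onevar}
Let $h$ be holomorphic with $|h|\le1$ on $\{|\zeta|<4\}$, and suppose that $\max_{|\zeta|\le2}|h|\ge e^{-s}$ with $s\ge1$. Then $h$ has $m\le Cs$ zeros $\zeta_1,\dots,\zeta_m$ in $\{|\zeta|<3\}$, counted with multiplicity, and $|h(\zeta)|\ge e^{-Cs}\prod_i|\zeta-\zeta_i|$ for $|\zeta|\le2$.
\end{lemma}

\begin{proof}
For $|\zeta|\le2$, the Blaschke factor $4(\zeta-\zeta_i)/(16-\bar\zeta_i\zeta)$ has modulus between $\frac2{11}|\zeta-\zeta_i|$ and $\frac{10}{11}$. Dividing $h$ by all these factors gives a function $h_0$ with $|h|\le|h_0|\le1$ and no zeros in $\{|\zeta|<3\}$. Hence $e^{-s}\le(10/11)^m$. Harnack's inequality for $-\log|h_0|$ gives $|h_0|\ge e^{-Cs}$ on $\{|\zeta|\le2\}$.
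\end{proof}

Let $\Ball^p$ be the open ball of radius $5$ in $\Cx^p$. A \emph{$d$-valued map} $\varphi$ from $\Ball^p$ to an open set $V$ assigns to each $w$ a multiset $\varphi(w)$ of $d$ points of $V$, in such a way that $\sum_{x\in\varphi(w)}h(x)$ is holomorphic in $w$ for every holomorphic $h$ on $V$. By Newton's identities, every symmetric polynomial in the values $h(x)$ is then holomorphic in $w$. The union of a $d$-valued and a $d'$-valued map is $(d+d')$-valued, and a composition is $dd'$-valued. The \emph{core} of $\varphi$ is $\bigcup_{\|w\|\le1}\varphi(w)$.

\begin{lemma}\label{lem:holder}
Let $\varphi:\Ball^p\to U$ be $d$-valued, let $\|w\|,\|w'\|\le2$, and let $x\in\varphi(w)$. Then $\operatorname{dist}(x,\varphi(w'))\le Cd\,\|w-w'\|^{1/d}$.
\end{lemma}

\begin{proof}
A uniformly random unit linear form $\ell$ on $\Cx^{n+1}$ satisfies $|\ell(v)|<t\|v\|$ with probability at most $nt^2$. So some $\ell$ satisfies $|\ell(x'-x)|\ge\|x'-x\|/(2nd)$ for all $x'\in\varphi(w')$. The function $\prod_{x'\in\varphi(\cdot)}\ell(x'-x)$ is holomorphic, bounded by $C^d$, and zero at $w$. By Cauchy's estimate, its modulus at $w'$ is at most $C^d\|w-w'\|$. Taking $d$th roots proves the lemma.
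\end{proof}

\begin{lemma}\label{lem:weier}
Let $2\le p\le n+1$ and let $s$ be large enough. Suppose that $h$ is holomorphic on $\Ball^p$, with $|h|\le1$ and $\max_{\|w\|\le1}|h|\ge e^{-s}$. Then there is a map $\psi:\Ball^{p-1}\to\Ball^p$ with at most $e^{s^2}$ values and the following property. Every $w$ with $\|w\|\le1$ and $|h(w)|<e^{-s^2}$ is within distance $(e^{s^2}|h(w)|)^{1/s^2}$ of a point in the core of $\psi$.
\end{lemma}

\begin{proof}
Fix $w_0$ with $\|w_0\|\le1$. Choose a unit vector $v$ so that the complex line $w_0+\zeta v$ contains a point of the closed unit ball where $|h|\ge e^{-s}$. Apply Lemma~\ref{lem:onevar} on this line. Some circle $|\zeta|=\varrho\in[1/2,1]$ is at distance at least $c/s$ from all the zeros. On it, $|h|\ge2\kappa$, where $\kappa=e^{-Cs\log s}$.

Let $\iota:\Cx^{p-1}\to v^\perp$ be a linear isometry. For $w'\in\Ball^{p-1}$, put
\[
h_{w'}(\zeta)=h\big(w_0+\tfrac\kappa5\iota w'+\zeta v\big).
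\]
Since $h$ is $1$-Lipschitz on the ball of radius $3$, we have $|h_{w'}|\ge\kappa$ on the circle. By Rouch\'e's theorem, $h_{w'}$ has a constant number $m\le Cs$ of zeros $\zeta_i(w')$ inside it. By the residue theorem, the corresponding points of $\Ball^p$ form an $m$-valued map of $w'$.

A point $w$ within distance $\kappa/5$ of $w_0$ corresponds to some $(w',\zeta)$ with $\|w'\|\le1$ and $|\zeta|<\varrho$. The minimum modulus principle for $h_{w'}(\zeta)/\prod_i(\zeta-\zeta_i(w'))$ gives
\[
\prod_i|\zeta-\zeta_i(w')|\le2^m|h(w)|/\kappa\le e^{s^2}|h(w)| .
\]
If the right side is below $1$, then $1\le m\le s^2$, and the nearest zero is within the required distance. Let $\psi$ be the union of these maps over a $(\kappa/5)$-net of centers $w_0$. It has at most $Cs(C/\kappa)^{2p}\le e^{s^2}$ values.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}

We impose the equations $G_1=0,\dots,G_n=0$ one at a time. Let $Z_0(\sigma)=K_r$, and for $1\le k\le n$ let
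\[
Z_k(\sigma)=\big\{x\in K_{r/2^k}:\ G_1(x)=\dots=G_k(x)=0,\ \ s_{\min}\big(D(G_1,\dots,G_k)(x)\big)\ge2^{k-n}e^{-\sigma}\big\}.
\]
The set measured by $\Lambda_G(\sigma)$ is contained in $Z_n(\sigma)$.

\begin{claim}\label{cl:perturb}
Let $\sigma$ be large, $0\le k<n$, $x\in Z_{k+1}(\sigma)$, and $0<\eta\le e^{-3\sigma}$. There is $x'\in Z_k(\sigma)$ with $G_{k+1}(x')=\eta$ and $\|x'-x\|\le\sqrt\eta$.
\end{claim}

\begin{proof}
Let $\widehat G=(G_1,\dots,G_{k+1})$, and let $P$ be a right inverse of $D\widehat G(x)$ with $\|P\|\le Ce^\sigma$. On the ball $\|v\|\le2\eta$, the map $v\mapsto(0,\dots,0,\eta)+v-\widehat G(x+Pv)$ has Lipschitz constant at most $Ce^{2\sigma}\eta\le1/2$, so it maps the ball to itself. Its fixed point gives $x'=x+Pv$ with $\widehat G(x')=(0,\dots,0,\eta)$ and $\|x'-x\|\le Ce^\sigma\eta\le\sqrt\eta$. Deleting a row does not decrease $s_{\min}$, and moving to $x'$ changes it by $O(e^{-3\sigma/2})$. Hence $x'\in Z_k(\sigma)$.
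\end{proof}

Define $H_1(M)=M^{15}$ and, for $p\ge2$,
\[
W_p(s)=H_{p-1}\big(2^{s^3}\big)^6,\qquad H_p(M)=W_p^{\circ(M+1)}(M).
\]

\begin{claim}\label{cl:induct}
Let $1\le p\le n+1$, let $M$ be a large enough integer, and let $\varphi:\Ball^p\to U$ be $d$-valued with $d\le M$. There is $\sigma\in[M,H_p(M)]$ such that, if every point of $Z_{n+1-p}(\sigma)$ is within distance $e^{-H_p(M)}$ of a point in the core of $\varphi$, then $\Lambda_G(\sigma)\le\sigma/M$.
\end{claim}

\begin{proof}
\emph{The case $p=1$.} Take $\sigma=M^5$, and suppose that the covering hypothesis holds. The set measured by $\Lambda_G(\sigma)$ lies in a smooth real curve. For $1\le l\le n+1$, let $\Gamma_l$ be the part of this set where the $l$th coordinate of the unit tangent has modulus at least $(n+1)^{-1/2}$. Let $\#(b)$ be the number of $x\in\Gamma_l$ with $x_l=b$. Then $\len(\Gamma_l)\le C\int\#(b)\,db$, where $b$ ranges over a fixed bounded interval.

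On $\Gamma_l$, the derivative of $(G,x_l)$ has least singular value at least $ce^{-\sigma}$. By Taylor's theorem, the points counted by $\#(b)$ are $e^{-2\sigma}$-separated. In particular, $\#(b)\le Ce^{2(n+1)\sigma}$.

Let $C_0\ge1$ bound $|x_l-b|$ for $x\in U$, and put
\[
h_b(w)=\prod_{x\in\varphi(w)}\frac{x_l-b}{C_0},\qquad
\beta(b)=\min\Big\{\frac1e,\ \min_{x\in\varphi(0)}\frac{|x_l-b|}{C_0}\Big\},\qquad
s(b)=M\log\frac1{\beta(b)}.
\]
Then $|h_b|\le1$ and $|h_b(0)|\ge e^{-s(b)}$. Since logarithmic singularities are integrable, $\int s(b)\,db\le CM^2$. The values $b$ with $\beta(b)<e^{-3(n+1)\sigma}$ have measure at most $CMe^{-3(n+1)\sigma}$, so they contribute at most $1$ to $\int\#(b)\,db$.

Fix any other $b$, so that $s(b)\le CM^6$. By Lemma~\ref{lem:onevar}, $h_b$ has at most $Cs(b)$ zeros $\zeta_i$ in $\{|\zeta|<3\}$. A point $x$ counted by $\#(b)$ is within $e^{-M^{15}}$ of a point of $\varphi(w)$ for some $|w|\le1$. Thus $|h_b(w)|\le e^{-M^{15}}$, and by Lemma~\ref{lem:onevar} again, $w$ is within $e^{-cM^9}$ of some $\zeta_i$. By Lemma~\ref{lem:holder}, $x$ is within $CMe^{-cM^8}<e^{-2\sigma}/2$ of the set $\bigcup_i\varphi(\zeta_i)$. This set has at most $CMs(b)$ points, so separation gives $\#(b)\le CMs(b)$. Integrating and summing over $l$, we get $\Lambda_G(\sigma)\le CM^3\le\sigma/M$.

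\emph{The step from $p-1$ to $p$.} Let $k=n+1-p$, and expand
\[
\prod_{x\in\varphi(w)}\frac{u-G_{k+1}(x)}2=\sum_{i=0}^dc_i(w)u^i .
\]
The coefficients are holomorphic, $\sum_i|c_i|\le1$, and $c_d=2^{-d}\ge e^{-M}$. Set $s_0=M$ and $s_{i+1}=W_p(s_i)$. Let $q$ be the least index with $\max_{\|w\|\le1}|c_q|\ge e^{-s_{d-q}}$; it exists because $d$ qualifies. Put
\[
s=s_{d-q},\qquad M'=2^{s^3},\qquad H=H_{p-1}(M').
\]
Then $H^6=s_{d-q+1}\le H_p(M)$, and the minimality of $q$ gives
\begin{equation}\label{eq:small}
|c_i(w)|\le e^{-H^6}\qquad\text{for }i<q\text{ and }\|w\|\le1 .
\end{equation}
Apply Lemma~\ref{lem:weier} to $c_q$ to obtain $\psi$. The map $\varphi\circ\psi$ has at most $Me^{s^2}\le M'$ values. The induction hypothesis for $\varphi\circ\psi$ and $M'$ provides a number $\sigma\in[M',H]\subset[M,H_p(M)]$. We show that this $\sigma$ also works for $\varphi$.

Suppose that the covering hypothesis holds for $\varphi$ and $Z_k(\sigma)$. Let $x\in Z_{k+1}(\sigma)$, and take $x'$ from Claim~\ref{cl:perturb} with $\eta=e^{-H^4}$. There are $\|w\|\le1$ and $x''\in\varphi(w)$ with $\|x''-x'\|\le e^{-H^6}$. The number $u=G_{k+1}(x'')$ is a root of $\sum_ic_i(w)u^i$, and $\eta/2\le|u|\le2\eta$. Dividing by $u^q$ and using~\eqref{eq:small} and $M\le H$, we find
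\[
|c_q(w)|\le2\eta+Me^{-H^6}(2/\eta)^M\le3\eta .
\]
Since $H\ge2^{s^3}$, Lemma~\ref{lem:weier} gives a point $w^*$ in the core of $\psi$ with $\|w-w^*\|\le e^{-H^3}$. The set $\varphi(w^*)$ lies in the core of $\varphi\circ\psi$. By Lemma~\ref{lem:holder},
\[
\operatorname{dist}(x,\varphi(w^*))\le\sqrt\eta+e^{-H^6}+CMe^{-H^3/M}\le e^{-H}.
\]
This is the covering hypothesis for $\varphi\circ\psi$ and $Z_{k+1}(\sigma)$. Hence $\Lambda_G(\sigma)\le\sigma/M'\le\sigma/M$.
\end{proof}

To finish, let $x^1,\dots,x^d\in K_r$ be an $(r/5)$-net of $K_r$. The map $\varphi(w)=\{x^i+(r/5)w\}_{i\le d}$ is a $d$-valued map from $\Ball^{n+1}$ to $U$, and its core contains $Z_0(\sigma)=K_r$. For large $M$, Claim~\ref{cl:induct} gives $\sigma\in[M,H_{n+1}(M)]$ with $\Lambda_G(\sigma)\le\sigma/M$.

It remains to check that $H_p(M)\le A_{p+1}(5M)$ for large $M$. This is clear for $p=1$. If it holds for $p-1$, then $W_p(s)\le A_p(5\cdot2^{s^3})^6\le A_p^{\circ4}(s)$ for large $s$, because $A_p(m)\ge2^m$. Therefore
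\[
H_p(M)\le A_p^{\circ4(M+1)}(M)\le A_p^{\circ5M}(5M)=A_{p+1}(5M).
\]
Taking $p=n+1$ proves the proposition. \qed

\end{document}
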